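# On the smoothness of optimal contact sets in control of membranes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control of the obstacle problem with smooth data, a quadratic control cost and constant control bounds $b_1<0<b_2$. For a membrane we prove that the free boundary of every local solution is a smooth curve, without singular points, in each open set where the obstacle problem is nondegenerate, the objective favours a higher state and the control is nonnegative. The last condition is automatic if the second holds in the whole domain. The proof rests on second-order necessary conditions which require no regularity of the contact set, and on the fact that points of the plane have zero capacity. In three dimensions the statement is false.

**Keywords.** Obstacle problem, second-order necessary conditions, free boundary, singular point, capacity.

## 1 Introduction

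Control of the obstacle problem is the model case of an infinite-dimensional *mathematical program with equilibrium constraints* (MPEC). Its optimality conditions go back to Mignot [16]. For a string they can be read point by point ([11]), whereas for a membrane they hold only quasi everywhere. Outrata, Jarušek and Stará [18] traced this difference to capacity. Logarithmic potentials of many small discs may converge weakly without converging in capacity, which blocks the passage to pointwise limiting conditions (see also [10]). They proposed to look for a setting in which the state space is compactly embedded in $C^0(\overline\Omega)$.

We take the controls from $L^2$, which provides such a state space, and ask whether an irregular contact set can be optimal at all. Smoothness of the data is not enough for a regular contact set, as the examples of Schaeffer [19] show. Singularities are absent for generic data ([17] in the plane, [4] up to dimension four). This says nothing, however, about the particular load selected by an optimization problem, which moreover need not be smooth.

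Our answer concerns *lifting sets*. These are open sets where the obstacle problem is nondegenerate, the integrand of the objective has negative derivative in the state, and the optimal control is nonnegative. For a nondegenerate problem the whole domain is such a set if, for instance, one maximizes the volume under the membrane or tracks a target lying above the optimal state. This is the nonconvex side of the problem, since an integrand that is convex and increasing in the state leads to a convex program.

For smooth data and constant bounds $b_1<0<b_2$ we obtain three results:

(i) In dimensions two and three, second-order necessary conditions hold in every lifting set where the control stays away from its upper bound. They imply Hölder continuity of the control there (Theorem 3.1, Corollary 3.2).

(ii) In dimension two, the free boundary of **every** local solution is a $C^\infty$ curve in every lifting set. There the control is locally Lipschitz and the multipliers are classical (Theorem 4.4).

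(iii) In dimension three, a unique global solution can have a singular free boundary point in a lifting set (Theorem 5.1).

To our knowledge, (ii) is the first result that derives the absence of all singular points from optimality in this problem. It does not follow from strong stationarity (Remark 5.2), and the sign condition on the control cannot be omitted (Example 1).

The closest work in control theory is [14] and [3], where sufficient second-order conditions are based on compatibility inequalities between the multipliers and the primal variables. Theorem 3.1 is a necessary counterpart of these inequalities. Strongly stationary points that are not local solutions appear in [3, Section 7]. Eliminating the control gives a fourth order functional of Alt–Caffarelli type; a version without sign constraint is studied in [15].

Two ideas are borrowed. For a constant right-hand side the cubic estimate of Lemma 4.3 is known from [5], and our test function is related to those in [4] and [8]. Here the right-hand side is only Hölder continuous, and optimality is needed to close the estimate. The final logarithmic cut-off is familiar from stable minimal surfaces ([6]). It is a smoothed form of the function on which the counterexample of [18] is built.

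Section 2 collects known facts. Sections 3, 4 and 5 contain the proofs of (i), (ii) and (iii), respectively.

We write $\mathbb B(s,r)$ for an open ball, $\mathbb B_r:=\mathbb B(0,r)$, $\mathbf 1_A$ for the characteristic function of $A$, and $\|\cdot\|$ for the norm of $L^2(\Omega)$. Elements of $\mathring H^1(\Omega)$ are taken quasi-continuous, and "q.e." means outside a set of zero capacity. Nonnegative functions are also regarded as measures. The constants $c,C>0$ may change from line to line.

## 2 Problem formulation and preliminaries

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded smooth domain. We consider the MPEC

$$
\begin{array}{ll}
\text{minimize} & J(x,y):=\displaystyle\int_\Omega F(s,y(s))\,ds+\tfrac12\|x\|^2\\[1mm]
\text{subject to} & 0\in-\Delta y-x+a+N_D(y),\\
& x\in\omega:=\{x\in L^2(\Omega);\ b_1\le x\le b_2\text{ a.e.}\},
\end{array}\tag{2.1}
$$

where $N_D$ is the normal cone to $D=\{v\in\mathring H^1(\Omega);\ v\ge\psi\}$. Throughout,

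$$a,\psi\in C^\infty(\overline\Omega),\quad \psi\le0\text{ on }\partial\Omega,\quad F\in C^\infty(\overline\Omega\times\mathbb R),\quad -\infty\le b_1<0<b_2\le\infty .$$

A positive weight of the control cost can be absorbed in $F$. Local solutions are understood with respect to the $L^2$ norm of the control.

The state $S(x)$ belongs to $H^2(\Omega)$ and is the least supersolution above $\psi$ ([13]). Hence $S$ is order preserving and $|S(x)-S(x')|\le(-\Delta)^{-1}|x-x'|$. In particular,

$$\|S(x)-S(x')\|_{L^\infty}\le C\|x-x'\|,\qquad \|S(x)-S(x')\|_{L^1}\le C\|x-x'\|_{L^1}.\tag{2.2}$$

With a local solution $(\widehat x,\widehat y)$ we associate

$$z:=\widehat y-\psi,\qquad f:=a-\Delta\psi,\qquad g:=-F_y(\cdot,\widehat y),$$

the sets $L:=\{s\in\Omega;\ z(s)>0\}$ and $I:=\Omega\setminus L$, and the *free boundary* $\Gamma:=\partial L\cap\Omega$. The reaction $\lambda$ of the obstacle satisfies

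$$\Delta z=f-\widehat x-\lambda,\qquad \lambda=(f-\widehat x)\mathbf 1_I\ge0 .\tag{2.3}$$

The critical cone is $\mathcal C:=\{v\in\mathring H^1(\Omega);\ v\ge0\text{ q.e. on }I,\ \langle\lambda,v\rangle=0\}$.

**Theorem 2.1** (strong stationarity; [16], [21], see [3, Theorem 2.8]). *There exist $u\in\mathring H^1(\Omega)$ and $\eta\in H^{-1}(\Omega)$ such that*

$$-\Delta u=g-\eta,\quad \widehat x=\max\{b_1,\min\{u,b_2\}\},\quad -u\in\mathcal C,\quad \langle\eta,v\rangle\le0\ \ \forall v\in\mathcal C.\tag{2.4}$$

The assumptions of [3] on the objective are met after cutting off $F$ for large $|y|$, which is permitted by (2.2). The adjoint state of [18] is $p=-u$. Observe that $\lambda$ and $\eta$ annihilate every $v\in\mathring H^1(\Omega)$ which vanishes q.e. on $I$.

**Definition 2.2.** An open set $U\subset\Omega$ is a *lifting set* for $(\widehat x,\widehat y)$ if $f>0$ and $g>0$ in $U$, and $\widehat x\ge0$ a.e. in $U$.

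**Lemma 2.3.** *(i) If $g>0$ in $\Omega$, then $u\ge0$ and $\widehat x\ge0$ in $\Omega$.*

*(ii) In a lifting set $U$ the function $u$ is nonnegative and locally bounded. It vanishes q.e. on $I\cap U$ and is positive and continuous on $L\cap U$. The restriction of $\eta$ to $U$ is a nonnegative Radon measure carried by $I$.*

*Proof.* (i) Since $u^-=-u$ q.e. on $I$, we have $u^-\in\mathcal C$. Thus $-\|\nabla u^-\|^2=\int gu^--\langle\eta,u^-\rangle\ge0$.

(ii) As $b_1<0$, we have $u\ge0$ in $U$, and so $u=0$ q.e. on $I\cap U$. For $0\le\zeta\in C_c^\infty(U)$ and $n\in\mathbb N$,

$$\langle\eta,\zeta\rangle=\langle\eta,\zeta(1-nu)^+\rangle\ge-\int(1-nu)^+\nabla u\cdot\nabla\zeta\longrightarrow0 .$$

Hence $\eta\ge0$ and $-\Delta u\le g$ in $U$, which gives local boundedness. In $L\cap U$ one has $-\Delta u=g>0$, and the strong maximum principle applies. □

In a lifting set $\Delta z$ is therefore locally bounded. Harnack's inequality gives the usual estimate

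$$z(s)\le C|s-s_0|^2\quad\text{near each }s_0\in I\cap U.\tag{2.5}$$

We also need the following alternative, due to Caffarelli [1], [2]. See [7] for Hölder right-hand sides and [12] for the higher regularity.

**Theorem 2.4.** *Let $0\le z\in H^2$ solve $\Delta z=k\mathbf 1_{\{z>0\}}$ near $s_0\in\partial\{z>0\}$, where $k$ is positive and Hölder continuous. Then one of the following holds.*

*(i) The point $s_0$ is regular: near $s_0$ the set $\{z>0\}$ is one side of a $C^{1,\beta}$ graph for some $\beta\in(0,1)$. If $k\in C^{m,\beta}$, $m\ge1$, the graph is of class $C^{m+1,\beta}$.*

*(ii) The point $s_0$ is singular: $z(s_0+s)=Q(s)+o(|s|^2)$ with a quadratic form $Q\ge0$ satisfying $\Delta Q=k(s_0)$.*

## 3 Locally unconstrained case

In this section $U$ is a lifting set for a local solution $(\widehat x,\widehat y)$, and

$$\widehat x\le b_2-\delta\ \text{ a.e. in }U\text{ for some }\delta>0.\tag{3.1}$$

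This is no restriction if $b_2=\infty$. We then have $\widehat x=u$ and $\lambda=f\mathbf 1_I$ in $U$. For $\zeta\in C_c^\infty(U)$ and $t\ne0$ put

$$h_\zeta:=\zeta g-2\nabla\zeta\cdot\nabla u-u\Delta\zeta\in L^2(\Omega),\qquad [v]_t^2:=\|\nabla v\|^2+|t|^{-1/2}\|v\|^2 .$$

Note that $-\Delta(\zeta u)=h_\zeta-\zeta\eta$.

**Theorem 3.1.** *Let $U$ be a lifting set satisfying (3.1). There is a constant $C_0$ with the following property. If $\zeta\in C_c^\infty(U)$, $0\le\zeta\le1$ and $\kappa>C_0\|h_\zeta\|$, then for all sufficiently small $t>0$:*

*(i) there is $w\in\mathring H^1(\Omega)$ with $w\ge t\zeta u-z$ and $[w]_t\le\kappa t^{3/2}$;*

*(ii) $\langle t\zeta\eta-\lambda,v\rangle\le\kappa t^{3/2}[v]_t$ for all nonnegative $v\in\mathring H^1(\Omega)$.*

*Proof.* Let $t\neq0$ be small, of either sign, and put $K:=|t|^{-1/2}$. The symbols $O$ and $o$ refer to $t\to0$ with $\zeta$ fixed.

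*Step 1: a competitor.* Let $w$ minimize

$$\tfrac12[w]_t^2+\langle\lambda-t\zeta\eta,w\rangle\quad\text{over }\{w\in\mathring H^1(\Omega);\ z+t\zeta u+w\ge0\}.$$

The function $w^+$ is admissible and $w^-$ vanishes q.e. on $I$, so $w\ge0$. Comparison with the admissible function $-t\zeta u$ gives $[w]_t=O(|t|^{3/4})$. Define

$$\lambda_t:=-\Delta w+Kw+\lambda-t\zeta\eta,\qquad e:=th_\zeta-Kw,\qquad q:=t\zeta u+w.\tag{3.2}$$

Then $\|e\|\to0$ and $-\Delta q=e+\lambda_t-\lambda$. The variational inequality for $w$ says exactly that $\widehat y+q=S(\widehat x+e)$, with reaction $\lambda_t$. Hence $0\le\lambda_t\in L^2(\Omega)$ and

$$\lambda_tw=-\lambda_t(z+t\zeta u)\le|t|\lambda_t\zeta u.\tag{3.3}$$

Testing the definition of $\lambda_t$ with $w$, we obtain

$$[w]_t^2\le|t|P,\qquad P:=\int\zeta u\lambda_t+\langle\eta,\zeta w\rangle.\tag{3.4}$$

*Step 2: localization.* Choose $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ on an open set $V\supset\operatorname{supp}\zeta$. Let $\theta$ be smooth and vanish on $\operatorname{supp}\zeta$. Testing with $\theta^2w$ and using (3.3) gives

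$$[\theta w]_t^2\le\int|\nabla\theta|^2w^2 .$$

Take finitely many such functions $\theta_j$, all equal to $1$ outside $V$, with $\theta_j=1$ on $\operatorname{supp}\theta_{j+1}$. Then $[\theta_{j+1}w]_t^2\le CK^{-1}[\theta_jw]_t^2$. After sufficiently many steps,

$$\int_{\Omega\setminus V}\big(|\nabla w|^2+K^2w^2\big)=o(t^4).\tag{3.5}$$

*Step 3: use of optimality.* Let $\widetilde x$ be the projection of $\widehat x+e$ onto $\omega$. In $U$ the control $\widehat x$ has positive distance from both bounds, so $|\widetilde x-\widehat x-e|\le Ce^2$ there. Outside $U$ we have $|\widetilde x-\widehat x-e|\le|e|=Kw$. Moreover $|\widetilde x|\le|\widehat x+e|$. By local optimality, (2.2) and (3.5),

$$J(\widehat x,\widehat y)\le J(\widetilde x,S(\widetilde x))\le J(\widehat x+e,\widehat y+q)+C\|e\|^2+o(t^2).$$

Taylor's formula and (2.2) now give

$$\int gq-\int\widehat xe\le C_1\|e\|^2+o(t^2),\tag{3.6}$$

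where $C_1$ does not depend on $\zeta$.

Test the equation for $u$ with $\chi q$ and the equation for $q$ with $\chi u$, and subtract. Since $\chi u$ vanishes q.e. on $I$,

$$\int\chi gq-\int\chi ue=\int\chi u\lambda_t+\langle\eta,\chi w\rangle+\int\nabla\chi\cdot(q\nabla u-u\nabla q).$$

By (3.5) the last integral is $o(t^2)$, and the left-hand side differs from that of (3.6) by $o(t^2)$. The first two terms on the right have sum at least $P$, because $\chi\ge\zeta$. Therefore (3.4) implies

$$[w]_t^2\le2C_1|t|^3\|h_\zeta\|^2+2C_1|t|K[w]_t^2+o(|t|^3).$$

As $|t|K\to0$, we get $[w]_t\le\kappa|t|^{3/2}$ for small $|t|$, with $C_0=\sqrt{2C_1}$. Negative $t$ yields (i). For positive $t$, assertion (ii) follows from (3.2), $\lambda_t\ge0$ and the Cauchy–Schwarz inequality. □

Suppose that $\zeta=1$ on $\mathbb B(s,2r)$. Insert in (ii) a standard cut-off function supported in this ball and equal to $1$ on $\mathbb B(s,r)$. With an absolute constant $C$ and some $t_0=t_0(\zeta,\kappa)\in(0,1)$ we get

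$$\eta(\mathbb B(s,r))\le\frac{\lambda(\mathbb B(s,2r))}{t}+C\kappa\,t^{1/2}r^{d/2-1}\qquad\text{for }r^2\le t<t_0.\tag{3.7}$$

**Corollary 3.2.** *In a lifting set $U$ satisfying (3.1), the control $\widehat x=u$ is locally Hölder continuous with exponent $(4-d)/3$. It vanishes at every point of $I\cap U$.*

*Proof.* Since $\lambda$ is bounded in $U$, the choice $t=r^{(d+2)/3}$ in (3.7) gives, locally uniformly,

$$\eta(\mathbb B(s,r))\le Cr^{d-2+(4-d)/3}.$$

The Newtonian potential of a measure with this growth is Hölder continuous with exponent $(4-d)/3$. Since $\Delta u=\eta-g$, so is $u$.

Suppose that $u(s_0)>0$ at some $s_0\in I\cap U$, and take $\zeta=1$ near $s_0$. By (2.5), the function from Theorem 3.1(i) satisfies $w\ge ct$ on $\mathbb B(s_0,ct^{1/2})$. Sobolev's inequality gives $ct^{1+d/12}\le\|w\|_{L^6}\le Ct^{3/2}$, which is false for small $t$. □

## 4 Two-dimensional case

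Let $d=2$ and let $U$ be a lifting set. We first remove assumption (3.1).

**Lemma 4.1.** *Each $s_0\in I\cap U$ has a neighbourhood in which (3.1) holds.*

*Proof.* Let $x_r$ be zero in $\mathbb B(s_0,r)$ and equal to $\widehat x$ elsewhere. Put $v:=\widehat y-S(x_r)$. Then $0\le v\le z$, so $v\le Cr^2$ in this ball by (2.5). Outside the ball, $v$ is subharmonic where it is positive, because $\lambda$ vanishes there. With $R_0=\operatorname{diam}\Omega$, the maximum principle gives

$$v(s)\le Cr^2\,\frac{\ln(R_0/|s-s_0|)}{\ln(R_0/r)}.$$

By optimality, $\int_{\mathbb B(s_0,r)}\widehat x^2\le C\int v=o(r^2)$. Since $u$ is locally bounded, $0\le u\le C\widehat x$ near $s_0$. The mean value inequality for $-\Delta u\le g$ now shows that $\operatorname{ess\,sup}_{\mathbb B(s_0,r/2)}u\to0$. □

Thus Section 3 applies near every point of $\Gamma\cap U$. So does Theorem 2.4, with $k=f-u$.

**In the next two lemmas we assume that $0\in\Gamma\cap U$ is singular**, and we shrink $U$ so that (3.1) holds. If the form $Q$ were definite, the origin would be isolated in $I$. Since $\eta$ has no atoms, we would have $-\Delta u=g>0$ near $0$, contrary to $u(0)=0$. After a rotation, therefore, $Q=\frac12f(0)s_2^2$. Put

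$$v:=z-\tfrac12s_2^2\Big(f(0)+\partial_1f(0)s_1+\tfrac13\partial_2f(0)s_2\Big).$$

Near the origin,

$$\Delta v=-\lambda-u+O(|s|^2),\quad v=o(|s|^2),\quad v(s_1,0)\ge0,\quad s_2^2\le C|v|\text{ on }I.\tag{4.1}$$

Let $\delta_0\le1/192$ be a small absolute constant, to be fixed below. Choose $R$ such that $\overline{\mathbb B}_R\subset U$, (4.1) holds in $\mathbb B_R$, and $|s_2|\le\delta_0|s|$ on $I\cap\mathbb B_R$. Fix $\chi\in C_c^\infty(\mathbb B_R)$ with $0\le\chi\le1$ and $\chi=1$ on $\mathbb B_{R/2}$. Put

$$\theta_\rho(s):=1-\chi(Rs/\rho),\qquad \ell(r):=r^{-3}\lambda(\mathbb B_r).$$

Our test functions are

$$\Phi_r(s):=\operatorname{Re}\frac1{\sigma^2(r-i\sigma)},\qquad\sigma:=s_1+i|s_2|,\quad r\ge0.$$

Since $|r-i\sigma|\ge\max\{r,|s|\}$,

$$|\Phi_r|\le\frac{|s|^{-2}}{\max\{r,|s|\}},\qquad|\nabla\Phi_r|\le\frac{3|s|^{-3}}{\max\{r,|s|\}},\qquad|\Phi_r-\Phi_0|\le\frac r{|s|^4}.\tag{4.2}$$

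They are harmonic off the axis $s_2=0$, and on this axis

$$\Phi_r(s_1,0)=\frac r{s_1^2(r^2+s_1^2)},\qquad\partial_2\Phi_r(s_1,0+)=\frac{r^2+3s_1^2}{s_1^2(r^2+s_1^2)^2}>0.\tag{4.3}$$

**Lemma 4.2.** *There is a constant $C$ such that, for $0<r\le R/2$,*

$$\ell(r)\le C+192\int_{\mathbb B_R\setminus\mathbb B_r}\frac{|s_2|}{|s|^4}\,\lambda-4\int\chi\Phi_ru.\tag{4.4}$$

*Proof.* By (4.3), away from the origin $\Delta\Phi_r$ is a nonnegative measure on the axis, where $v\ge0$. Multiply the equation in (4.1) by $\chi\theta_\rho\Phi_r$ and integrate by parts twice.

By (4.2), the terms containing derivatives of $\chi$, and the term $O(|s|^2)$, contribute a quantity bounded independently of $r$. The terms containing derivatives of $\theta_\rho$ tend to zero with $\rho$, because $v=o(|s|^2)$. Hence

$$\limsup_{\rho\to0}\int\chi\theta_\rho\Phi_r(\lambda+u)\le C.$$

For $s\in I\cap\mathbb B_R$, integration of (4.2) along the segment from $(s_1,0)$ to $s$ gives

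$$\Phi_r(s)\ge\frac r{|s|^2(r^2+|s|^2)}-\frac{48|s_2|}{|s|^3\max\{r,|s|\}}.$$

The right-hand side is at least $1/(4r^3)$ for $|s|\le r$, and at least $-48|s_2||s|^{-4}$ otherwise. Finally, $\Phi_ru$ is integrable because $u\le C|s|^{2/3}$. Letting $\rho\to0$ proves (4.4). □

Let $\bar u(r)$ be the mean of $u$ over $\partial\mathbb B_r$. From $\Delta u=\eta-g$, $u\ge0$, $g>0$ and $u(0)=0$ we have

$$\bar u(r)\le\frac1{2\pi}\int_0^r\eta(\mathbb B_\rho)\frac{d\rho}\rho,\qquad\sup_{\mathbb B_{r/2}}u\le C\bar u(r)+Cr^2.\tag{4.5}$$

**Lemma 4.3.** *One has $|s_2|\le C|s|^{7/6}$ on $I\cap\mathbb B_R$. Moreover, for small $r$,*

$$\lambda(\mathbb B_r)\le Cr^3,\qquad\sup_{\mathbb B_r}u\le Cr.\tag{4.6}$$

*Proof. Step 1: a first bound.* Put $A(r):=\sup_{r\le\rho\le R}\rho^{1/3}\ell(\rho)$. By Corollary 3.2 and (4.2), the last term in (4.4) is at most $Cr^{-1/3}$. Summation over dyadic annuli bounds the middle term by an absolute constant times $\delta_0A(r)r^{-1/3}$. We fix $\delta_0$ so small that

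$$r^{1/3}\ell(r)\le C+\tfrac12A(r),\qquad 0<r\le R.$$

Since $A$ is finite and nonincreasing, $A\le2C$. Thus $\lambda(\mathbb B_r)\le Cr^{8/3}$.

*Step 2: flatness.* As $\lambda$ is bounded, Step 1 gives $\|\Delta v\|_{L^2(\mathbb B_r)}\le Cr^{4/3}$. In complex notation put

$$v_1(s):=\frac1{2\pi}\int_{\mathbb B_R}\Big[\ln\Big|1-\frac s\xi\Big|+\operatorname{Re}\Big(\frac s\xi+\frac{s^2}{2\xi^2}\Big)\Big]\Delta v(\xi)\,d\xi.$$

The kernel is $O(|s/\xi|^3)$ for $|\xi|\ge2|s|$ and $O(|s/\xi|^2)$ for $|\xi|\le|s|/2$. On the remaining annulus its $L^2$ norm is $O(|s|)$. Dyadic summation gives $|v_1|\le C|s|^{7/3}$.

The function $v-v_1$ is harmonic and $o(|s|^2)$, hence $O(|s|^3)$. So $|v|\le C|s|^{7/3}$, and the first assertion follows from (4.1).

*Step 3: the cubic bound.* Put

$$m(\tau):=\max\{1,\tau\}^{1/3},\qquad M(r):=\sup_{0<\rho\le R}\frac{\ell(\rho)}{m(r/\rho)}.$$

By Step 1, $M(r)$ is finite. We claim that

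$$\ell(r)\le C+\tfrac12M(r),\qquad0<r\le R.\tag{4.7}$$

It suffices to treat $r\le R/2$. Let $\varepsilon\in(0,1)$. By Step 2, $|s_2||s|^{-4}\le C|s|^{1/6-3}$ on $I$. Splitting the integral at a small radius depending on $\varepsilon$, we bound the middle term in (4.4) by $\varepsilon M(r)+C_\varepsilon$.

Next apply (3.7) in $\mathbb B_\rho$ with $t=\rho^2/\varepsilon$. This gives

$$\eta(\mathbb B_\rho)\le N\rho\,m(r/\rho),\qquad N:=8\varepsilon M(r)+C_\varepsilon,$$

first for small $\rho$ and then, after enlarging $C_\varepsilon$, for all $\rho\le R$. By (4.5),

$$\bar u(\rho)\le N\rho\,m(r/\rho).\tag{4.8}$$

The function $\Psi:=\frac12|s_2|^3|s|^{-4}$ is nonnegative and of class $C^2$ away from $0$. With $\vartheta=\arg\sigma$,

$$\Psi=\frac{3\sin\vartheta-\sin3\vartheta}{8|s|},\qquad\Delta\Psi=\frac{\sin3\vartheta}{|s|^3}=\Phi_0 .$$

By (4.2), the difference $E:=\chi\Phi_r-\Delta(\chi\theta_r\Psi)$ satisfies $|E|\le Cr^{-1}|s|^{-2}$ in $\mathbb B_r$ and $|E|\le r|s|^{-4}+C$ elsewhere. Hence (4.8) gives $\int|E|u\le CN+C$. Moreover, since $\eta\ge0$ and $\Psi$ is locally integrable,

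$$\int u\,\Delta(\chi\theta_r\Psi)=\int\chi\theta_r\Psi\,d\eta-\int\chi\theta_r\Psi g\ge-C.$$

The last term in (4.4) is thus at most $CN+C$, with $C$ independent of $r$ and $\varepsilon$. A small choice of $\varepsilon$ proves (4.7).

Since $m$ is submultiplicative, $M(\rho)\le m(r/\rho)M(r)$. Divide (4.7) at the radius $\rho$ by $m(r/\rho)$ and take the supremum over $\rho$. We get $M(r)\le C+\frac12M(r)$. Hence $M$ and $\ell$ are bounded. The bound on $u$ follows from (4.8) with $\rho=r$ and from (4.5). □

We can now prove the main result.

**Theorem 4.4.** *Let $d=2$, let $(\widehat x,\widehat y)$ be a local solution of (2.1), and let $U$ be a lifting set. Then:*

*(i) $\Gamma\cap U$ has no singular points. Near each of its points it is a $C^\infty$ curve, with $L$ on one side and $I$ on the other.*

*(ii) The functions $u$ and $\widehat x$ are locally Lipschitz in $U$ and vanish on $I\cap U$. Near $\Gamma\cap U$, the restrictions of $u$ and $\widehat y$ to $L$ are smooth up to $\Gamma$, and the derivative $\partial_nu$ along the normal pointing into $L$ is positive.*

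*(iii) With $\mathcal H^1$ denoting arc length, one has in $U$*

$$\lambda=f\mathbf 1_I,\qquad\eta=g\mathbf 1_I+\partial_nu\;\mathcal H^1|_\Gamma .$$

*Proof.* Suppose that $0\in\Gamma\cap U$ is singular, and keep the above notation. By (4.6) and Caccioppoli's inequality, $\int_{\mathbb B_r}|\nabla u|^2\le Cr^2$.

Take a smooth $\Theta:\mathbb R\to[0,1]$ with $\Theta=0$ on $(-\infty,1]$ and $\Theta=1$ on $[2,\infty)$. For small $\rho$ put

$$\zeta(s):=\Theta\big(\ln|s|/\ln\rho\big).$$

This function equals $1$ on $\mathbb B_{\rho^2}$, vanishes outside $\mathbb B_\rho$, and satisfies $|s||\nabla\zeta|+|s|^2|\Delta\zeta|\le C/|\ln\rho|$. There are $O(|\ln\rho|)$ dyadic annuli between the two radii. Each contributes $O(|\ln\rho|^{-2})$ to $\|2\nabla\zeta\cdot\nabla u+u\Delta\zeta\|^2$. Therefore

$$\|h_\zeta\|^2\le C/|\ln\rho|\longrightarrow0\qquad(\rho\to0).$$

Consequently, for *every* $\kappa>0$ inequality (3.7) holds at the origin for all sufficiently small $r$ and $t$ with $t\ge r^2$. Take $\kappa=\varepsilon\in(0,1)$ and $t=r^2/\varepsilon$. By (4.6),

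$$\limsup_{r\to0}\frac{\eta(\mathbb B_r)}r\le C\varepsilon+C\varepsilon^{1/2}.$$

Thus $\eta(\mathbb B_r)=o(r)$, and (4.5) yields

$$u(s)=o(|s|).\tag{4.9}$$

On the other hand, let $\alpha$ be the angle between $s$ and the positive $s_2$-axis. The function

$$H(s):=s_2+|s|^{13/12}\cos(13\alpha/12)$$

is harmonic in the upper half-plane, and the cosine is negative near $\alpha=\pm\pi/2$. Hence $W:=\{s\in\mathbb B_r;\ s_2>0,\ H(s)>0\}$ lies in $\{s_2\ge c|s|^{13/12}\}$.

For a small fixed $r$, Lemma 4.3 gives $\overline W\setminus\{0\}\subset L$. So $u$ is superharmonic in $W$ and positive on $\overline W\cap\partial\mathbb B_r$, while $H=0$ on the rest of $\partial W$. It follows that $u\ge cH$ in $W$. In particular $u(0,s_2)\ge cs_2$ for small $s_2>0$, which contradicts (4.9).

All points of $\Gamma\cap U$ are therefore regular. Near such a point,

$$\Delta z=f-u,\quad\Delta u=F_y(\cdot,z+\psi)\quad\text{in }L,\qquad z=u=0\quad\text{on }\Gamma.$$

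If $\Gamma$ is of class $C^{m,\beta}$, $m\ge1$, boundary estimates ([9, Chapters 6 and 8]) show that $z$ and $u$ are $C^{m,\beta}$ up to $\Gamma$. Extend $u|_L$ across $\Gamma$ in this class. Theorem 2.4 then gives $\Gamma\in C^{m+1,\beta}$, and smoothness follows by induction.

Hopf's lemma gives $\partial_nu>0$. The remaining assertions follow from Corollary 3.2, interior regularity, (2.3) and (2.4). □

In the notation of [18], the theorem says that in $U$ the set $I_0=I\setminus\operatorname{supp}\lambda$ is empty and the optimality conditions hold without any exceptional set.

**Corollary 4.5.** *Let $d=2$ and $a-\Delta\psi>0$ in $\Omega$.*

*(i) If a local solution satisfies $F_y(\cdot,\widehat y)<0$ in $\Omega$, then Theorem 4.4 holds with $U=\Omega$. If also $\psi<0$ on $\partial\Omega$, then $\Gamma$ consists of finitely many disjoint smooth closed curves.*

*(ii) Let $F=\gamma(y-y_d)^2$ with $\gamma>0$ and smooth $y_d>\psi$. Then the free boundary of every local solution is smooth outside the support of $\widehat x^-$.*

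*Proof.* (i) follows from Lemma 2.3(i), since $\Gamma$ is compact when $\psi<0$ on $\partial\Omega$. In (ii), $g=2\gamma(y_d-\widehat y)$ is positive in a neighbourhood of $I$. □

The hypothesis in (i) holds at every local solution if $F=-\gamma y$ with $\gamma>0$. It also holds for the tracking functional whenever $b_2<\infty$ and $y_d>S(b_2)$.

**Example 1.** The condition $\widehat x\ge0$ cannot be removed from Definition 2.2. Let $0\in\Omega$, $\psi=0$ and $\omega=L^2(\Omega)$. Let $k\ge0$ be a smooth function on $\mathbb R$ whose zero set is a prescribed closed set $E\ni0$.

Choose nonnegative $\widehat y,p\in C_c^\infty(\Omega)$ with $\widehat y=s_2^2+k(s_1)$ and $p=1+|s|^2$ near the origin. Put $\widehat x=-p$, $a=\Delta\widehat y-p$ and $F=-y\Delta p$. Every feasible pair $(x,y)$ with reaction $\lambda'$ satisfies

$$J(x,y)-J(\widehat x,\widehat y)=\int p\lambda'+\tfrac12\|x-\widehat x\|^2.$$

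Thus $(\widehat x,\widehat y)$ is the unique global solution. Near the origin $f>0$ and $g>0$, but the contact set is $E\times\{0\}$.

## 5 Three-dimensional case

We now show that Theorem 4.4 is sharp with respect to the dimension.

**Theorem 5.1.** *Let $\Omega=\mathbb B_3\subset\mathbb R^3$, $\psi=0$, $\omega=L^2(\Omega)$ and $F=-\gamma y$. For every sufficiently small $\gamma>0$ there is $a\in C^\infty(\overline\Omega)$ such that (2.1) has exactly one local solution, which is also global. Its free boundary consists of two tangent spheres and lies in a lifting set.*

*Proof.* For open $O\subset\Omega$, let $T_O\in\mathring H^1(O)$ solve $-\Delta T_O=1$ in $O$, and extend it by zero.

*Step 1: the data.* Let $e_1=(1,0,0)$, $L=\mathbb B(e_1,1)\cup\mathbb B(-e_1,1)$ and $\gamma\le1/3$. Then $T_L=\frac16(2|s_1|-|s|^2)^+$.

In each punctured ball let $z$ be the radial solution of $\Delta z=1-\gamma T_L$ with zero Cauchy data on the sphere. It satisfies $z\ge\frac14\operatorname{dist}(\cdot,\partial L)^2$. Modify $z$ in $\mathbb B(\pm e_1,1/2)$ so that it is smooth in $L$ and at least $1/16$ in these smaller balls. Put $z=0$ outside $L$. Then $z\ge T_L^2$.

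Define $a=\Delta z+\gamma T_L$ in $L$ and $a=1$ elsewhere. This function is smooth and equals $1$ near $\partial L$. Since

$$-\Delta z=\gamma T_L-a+\mathbf 1_{\Omega\setminus L},$$

we have $z=S(\gamma T_L)$.

A global solution exists by the direct method. Let $(x,y)$ be any local solution and put $O:=\{y>0\}$. Theorem 2.1 and Lemma 2.3(i) give $x=\gamma T_O$. It remains to prove that $h:=\gamma(T_O-T_L)$ vanishes.

We have $|h|\le\gamma T_\Omega\le1/2$. Let $v\in\mathring H^1(L)$ solve $-\Delta v=|h|$ in $L$. Then

$$v\le\tau T_L\tag{5.1}$$

holds with $\tau=1/2$. We shall show that any $\tau\in(0,1/2]$ satisfying (5.1) can be replaced by $\tau/2$.

*Step 2: location of $O$.* In $L$ the maximum principle gives $y\ge z-v\ge T_L(T_L-\tau)$. Hence $O\supset\{T_L>\tau\}$ and

$$T_O\ge T_L-\tau.\tag{5.2}$$

For an outer bound, let $L'\subset\mathbb R^2$ be the section of $L$ by the plane $s_3=0$. Let $N\supset L'$ be the planar domain given in polar coordinates by $\varrho^2<4\tau+4\cos^2\vartheta$. This is Neumann's oval. It satisfies the classical quadrature identity (see [20])

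$$\int_NH=\pi(1+2\tau)\big(H(1,0)+H(-1,0)\big)=(1+2\tau)\int_{L'}H$$

for all $H$ harmonic near $\overline N$. Therefore the logarithmic potential $V\in C^1(\mathbb R^2)$ with

$$-\Delta V=\tau\mathbf 1_{L'}-\tfrac12\mathbf 1_{N\setminus L'}$$

vanishes outside $N$. In $N\cap\{s_2>0\}$ the derivative $\partial_2V$ is subharmonic with zero boundary values, so it is nonpositive. Thus $V\ge0$.

Regard $V$ as a function on $\mathbb R^3$ independent of $s_3$. Then

$$-\Delta V\ge\tau\mathbf 1_L-\tfrac12\mathbf 1_{\Omega\setminus L}\ \text{ in }\Omega,\qquad V\ge\tau T_L.$$

The function $w:=\tau T_L-v$ is nonnegative in $L$ and zero outside. Hence $\Delta w\ge(|h|-\tau)\mathbf 1_L$ in $\Omega$. Consequently $Y:=z+V-w$ is nonnegative and

$$-\Delta Y\ge\gamma T_L-a+|h|\mathbf 1_L+\tfrac12\mathbf 1_{\Omega\setminus L}\ge x-a.$$

It follows that $y\le Y$. In the plane $s_3=0$, therefore, $y$ vanishes outside $N$. In $N$ one has $|s|^2-2|s_1|<4\tau$. The same argument applies to every plane through the $s_1$-axis, so

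$$O\subset\{|s|^2-2|s_1|<\beta^2\},\qquad\beta:=2\sqrt\tau.\tag{5.3}$$

*Step 3: contraction.* Consider

$$\widetilde T(s):=\frac{\beta^2+2|s_1|-|s|^2}6+\frac{3\beta^3(|s_1|+2\beta)}{\big((|s_1|+2\beta)^2+s_2^2+s_3^2\big)^{3/2}}.$$

By (5.3), it is nonnegative on $\overline O$. Off the plane $s_1=0$ it satisfies $-\Delta\widetilde T=1$. This plane meets $O$ only at points with $|s|<\beta$, where

$$\partial_1\widetilde T(0+,s_2,s_3)=\frac13+3\beta^3\frac{|s|^2-8\beta^2}{(|s|^2+4\beta^2)^{5/2}}\le\frac13-\frac{21}{5^{5/2}}<0.$$

Thus $-\Delta\widetilde T\ge1$ and $T_O\le\widetilde T$ in $O$. Together with (5.2), this yields

$$|h(s)|\le\gamma\Big(\beta^2+\frac{3\beta^3}{\beta^2+|s|^2}\Big).\tag{5.4}$$

The Green function of a unit ball $B\subset\mathbb R^3$ is at most $C\operatorname{dist}(\xi,\partial B)|s-\xi|^{-2}$. Moreover,

$$\sup_\xi\int_{\mathbb R^3}\frac{ds}{(\beta^2+|s|^2)|s-\xi|^2}\le\frac C\beta .$$

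Hence $v\le C\gamma\beta^2T_L=4C\gamma\tau T_L$ with an absolute constant $C$. For small $\gamma$ this is (5.1) with $\tau/2$. By iteration, (5.4) holds with arbitrarily small $\beta$, and so $h=0$. □

**Remark 5.2.** The data of Step 1 can also be constructed in the plane, with two tangent discs. The pair $(\gamma T_L,z)$ then satisfies (2.4) with $u=\gamma T_L$, so it is strongly stationary and has a Lipschitz adjoint state. By Theorem 4.4 it is nevertheless not a local solution, however small $\gamma$ is.

## 6 Conclusion

That points of the plane have zero capacity is the obstruction to the limiting procedure of [18]. In the present setting the same fact makes singular free boundary points unstable in lifting sets, because the slope of the membrane can be changed near one point at arbitrarily small relative cost. In such sets the optimality system of a membrane is as classical as that of a string.

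Our results concern $L^2$ controls and interior points, and they say nothing about the support of the negative part of the control. In three dimensions we have proved only Hölder continuity under (3.1) and the occurrence of tangential contact. We do not know whether other singularities can be optimal in three-dimensional lifting sets.
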